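# The Price of the Denominator in Quadratic Fractional Programs of Fixed Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximization of a ratio $f/g$ of quadratic functions over a polytope on which $1\le g\le\kappa$ is studied. The parametric subproblem at the optimal value is assumed to have at most a fixed number $k$ of nonconcave directions. An algorithm is given which encloses the optimal value in an interval of length $\delta$ by solving
$$W=\kappa^{j/2}\prod_{i=1}^k\max\{1,d_i/\delta\}^{1/2}$$
linear and convex quadratic programs, up to a factor which is polynomial for fixed $k$. The numbers $j\le k$ and $d_i$ record how the nonconcave directions disappear as the parameter rises above the optimal value. The bound is shown to be essentially optimal in the worst case. This holds unconditionally for methods which reach the polytope only through quasiconvex minimization. For polynomially related parameters, it holds for all deterministic algorithms under the Strong Exponential Time Hypothesis. For fixed $k$ and a convex denominator of any rank, a fully polynomial approximation scheme results.

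**Key words.** Global optimization, fractional programming, indefinite quadratic programming, complexity.

## 1. Introduction

Let $f$ and $g$ be quadratic functions on $\mathbf R^n$ with Hessians $Q$ and $P$, and let $S$ be a polytope on which $1\le g\le\kappa$. The quadratic fractional programming problem asks for
$$\lambda^*=\max_{x\in S}\frac{f(x)}{g(x)}. \tag{P}$$
Dinkelbach (1967) reduced (P) to a sequence of parametric subproblems
$$\max_{x\in S}\,(f(x)-\lambda g(x)). \tag{GP}$$
Pardalos and Phillips (1991) added a decreasing sequence of upper bounds, so that the computation can stop once the error is known to be at most a tolerance $\delta$. For quadratic data they proposed to solve (GP) by the approximate method of Phillips and Rosen (1990), which accepts an indefinite matrix $Q-\lambda P$.

The number of subproblems is now well understood. Chen, Zheng and Xia (2025) raised the order of the two-sided method under smoothness assumptions, and Wang, Chen and Xia (2027) found the minimax rates for exact subproblems. Most of the work, however, lies inside (GP), which is NP-hard as soon as $Q-\lambda P$ has one positive eigenvalue (Pardalos and Vavasis, 1991).

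When there are $k$ positive eigenvalues, Vavasis (1992) solves (GP) to within a fraction $\varepsilon$ of its range by $n^{O(k)}\varepsilon^{-k/2}$ convex programs. Del Pia (2026) obtains polynomial time for fixed $k$ in the Turing model. Let $\Delta$ be the range of $f/g$ on $S$. Such a solver, used as a black box, must be called with $\varepsilon$ of order $\delta/(\kappa\Delta)$ (see Section 2), and the resulting bound for (P) is of order $(\kappa\Delta/\delta)^{k/2}$. Since $\kappa$ can be exponential in the input length, this bound is not polynomial even when $g$ is linear.

The present paper determines, for fixed $k$, how much of this cost is necessary. The answer is governed by the subproblems which belong to *upper bounds* $\gamma\ge\lambda^*$. Roughly speaking, a nonconcave direction which disappears when $\gamma$ reaches $\lambda^*+d$ costs a factor $(\min\{d,\Delta\}/\delta)^{1/2}$. Only a direction which never disappears, even at $\gamma=\infty$, costs the full factor $(\kappa\Delta/\delta)^{1/2}$. Theorem 3 attains the product of these factors, up to a polynomial, by using each upper bound to prepare the feasible set for the next one. Theorems 1 and 2 give matching worst-case lower bounds, the first in an oracle model and the second under a hypothesis on satisfiability.

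For $g\equiv1$ the exponent attained is that of Vavasis; the contribution here is the dependence on the denominator and on the pencil $Q-\gamma P$. Among earlier methods for (P), the closest are those of Gotoh and Konno (2001) and Krishtal and Miller (2023), which exploit low rank in convex-convex ratios. Locatelli, Piccialli and Sudoso (2026) treat bound constrained problems with Dinkelbach's scheme and a global solver. Mittal and Schulz (2013) give approximation schemes for certain functions of a fixed number of linear forms, whereas $f$ and $g$ may here have full rank. To the author's knowledge, the dependence on $\kappa$ has not been determined before. Borrowed techniques are credited where they are used.

## 2. Problem Formulation and Properties of the Index

Throughout, $S$ is a nonempty polytope, all data are rational, and $1\le g\le\kappa$ on $S$. Any known positive lower bound on $g$ gives this normalization after scaling. If $\min_S g$ is known, one can take $\kappa=\max_S g/\min_S g$. Write
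$$r=f/g,\qquad \Delta=\lambda^*-\min_S r,$$
and call $x\in S$ *$\delta$-optimal* if $r(x)\ge\lambda^*-\delta$.

Let $L$ bound $n$ and the encoding lengths of $f$, $g$, $\delta$ and each single inequality of $S$. The symbol "poly" denotes a polynomial in $L$ whose degree and coefficients may depend on $k$. A *convex subproblem* is a linear or convex quadratic program. The following standard facts are used.

- Convex subproblems can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1979). Vertices, and some optimal solution if one exists, have length polynomial in the dimension and in the lengths of the objective and the longest constraint (cf. Schrijver, 1986).
- A rational quadratic form can be written in polynomial time as a rational combination of squares of independent rational linear functions (see Del Pia, 2023).
- The real roots of a rational polynomial can be approximated in time polynomial in its length and the number of digits (Basu, Pollack and Roy, 2006).

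Put $N=n+1$. For a symmetric matrix $\Phi$ write $\Phi(y,y')=y^t\Phi y'$ and $\Phi[y]=\Phi(y,y)$. Let $F$ and $G$ be the symmetric $N\times N$ matrices with $F[(x,1)]=f(x)$ and $G[(x,1)]=g(x)$. Define the *index* $\iota(\gamma)$ as the least $p\ge0$ such that $\gamma G-F$ has at most $p+1$ negative eigenvalues, and define $\iota(\infty)$ in the same way from $G$.

LEMMA 1.
(1) *$\iota(\gamma)$ is at most the number of positive eigenvalues of $Q-\gamma P$, and $\iota(\infty)$ is at most the number of negative eigenvalues of $P$.*
(2) *$\iota$ is lower semicontinuous on $\mathbf R$. It is constant on each component of $\mathbf R\setminus E$, for a set $E$ of at most $N^2$ numbers which have modulus at most $2^{\rm poly}$ and can be approximated in polynomial time.*

*Proof.* Part (1) is eigenvalue interlacing, and semicontinuity follows from the continuity of eigenvalues. The coefficients of the characteristic polynomial of $F-\gamma G$ are polynomials in $\gamma$ of degree at most $N$. Let $E$ consist of the real roots of those which are not identically zero. All eigenvalues are real, so by Descartes' rule the signs of these coefficients determine the number of positive eigenvalues. □

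Suppose that $\iota(\lambda^*)\le k$. With $\inf\emptyset=\infty$, define
$$j=\min_{\lambda^*\le\gamma\le\infty}\iota(\gamma),\qquad d_i=\min\bigl\{\Delta,\ \inf\{\gamma-\lambda^*:\gamma\ge\lambda^*,\ \iota(\gamma)<i\}\bigr\}\quad(1\le i\le k).$$
The $d_i$ are nonincreasing, and $d_i=\Delta$ for $i\le j$. The quantity to be studied is
$$W=\kappa^{j/2}\prod_{i=1}^k\max\{1,d_i/\delta\}^{1/2}. \tag{1}$$

A small example shows why $\kappa$ enters the parametric approach. Let $f=x_1$, $g=x_2$, and let $S$ be the convex hull of $(0,1)$, $(0,\kappa)$, $(-\kappa,\kappa)$ and $(2\delta,1)$. Then $\lambda^*=2\delta$ and $\Delta=1+2\delta$. Every subproblem has range at least $\kappa$, and in each of them the last point improves on the first by only $2\delta$. A solver with relative error $2\delta/\kappa$ may therefore always return one of the first three points, and none of these is $\delta$-optimal.

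## 3. Hard Instances and Lower Complexity Bounds

Fix $k\ge1$ and $0\le j\le k$. Prescribe rational numbers $\kappa\ge3$, $0<\delta\le1/2$ and $1\ge D_1\ge\dots\ge D_k\ge\delta$, with $D_i=1$ for $i\le j$. Let $\mathcal C$ be the class of instances satisfying
$$1\le g\le\kappa,\qquad \Delta\le1,\qquad \iota(\lambda^*)\le k,\qquad \iota(\infty)\le j,\qquad d_i\le D_i\ \ (1\le i\le k).$$
On this class (1) is at most
$$\overline W=\kappa^{j/2}\prod_{i=1}^k(D_i/\delta)^{1/2}.$$

Both lower bounds use the same objective. Let $u_i$ and $a_i$ be affine functions, and put $q_i=a_i-u_i^2$. Let $\omega_i=\kappa-2$ for $i\le j$ and $\omega_i=D_i$ for $i>j$. Define
$$H=\frac1k\sum_{i=1}^k\omega_iq_i,\qquad g=1+\frac1k\sum_{i\le j}\omega_iq_i+\frac1k\sum_{i:\,D_i<1}u_i^2,\qquad f=g-H. \tag{2}$$

LEMMA 2. *Suppose that $|u_i|\le1$ and $0\le q_i\le1$ on $S$ for all $i$.*
(1) *If $x\in S$ and $r(x)\ge1-\delta$, then $H(x)\le4\delta$.*
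(2) *If all $q_i$ vanish at some point of $S$, then $\lambda^*=1$ and the instance belongs to $\mathcal C$.*

*Proof.* On $S$ we have $1\le g\le\kappa$ and $0\le H\le g\le2+H$. Hence $r=1-H/g\in[0,1]$. If $r\ge1-\delta$, then $H\le\delta(2+H)$, which gives (1).

Under the hypothesis of (2), $\lambda^*=1$ and $\Delta\le1$. Lemma 1 gives $\iota(1)\le k$ and $\iota(\infty)\le j$. If $D_i=1$, then $d_i\le\Delta\le D_i$. If $D_i<1$, the coefficient of $u_l^2$ in $f-(1+D_i)g$ is $(D_l-D_i)/k\le0$ for every $l\ge i$. Thus $\iota(1+D_i)<i$, and again $d_i\le D_i$. □

A *query* names a convex set $C$ and a quasiconvex function $\varphi$ on $C$. The answer is the infimum of $\varphi$ on $S\cap C$, together with an arbitrary minimizer if one exists. The next proof is a midpoint argument of the kind used for hiding sets by Kaibel and Weltge (2015).

THEOREM 1. *Suppose that an algorithm, possibly randomized, knows $f$ and $g$ and learns about $S$ only through at most $J$ queries. If it returns a $\delta$-optimal point with probability at least $1/2$ on every instance of $\mathcal C$ with $n=2k$, then*
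$$J\ge\tfrac12(240k)^{-k/2}\,\overline W-1.$$

*Proof.* Take $(u,a)\in\mathbf R^{2k}$ as the variables in (2). Put $n_i=\max\{1,\lfloor(\omega_i/(20k\delta))^{1/2}\rfloor\}$, and let $V$ consist of the points with
$$u_i\in\{0,1/n_i,\dots,(n_i-1)/n_i\},\qquad a_i=u_i^2\qquad(1\le i\le k).$$
Since $n_i^2\ge\omega_i/(80k\delta)$ and $\kappa-2\ge\kappa/3$, we have $|V|\ge(240k)^{-k/2}\overline W$. We may assume $|V|\ge2$.

Let $S_0$ be the convex hull of the midpoints of pairs of distinct points of $V$. For $v\in V$ let $S_v=\operatorname{conv}(S_0\cup\{v\})$. The $q_i$ are concave, so Lemma 2 applies to $S_v$, which gives an instance of $\mathcal C$ with $\lambda^*=1$. At each midpoint, $q_i\ge1/(4n_i^2)$ for some $i$ with $n_i\ge2$, and therefore $H\ge5\delta$. By concavity $H\ge5\delta$ throughout $S_0$. Thus no point of $S_0$ is $\delta$-optimal for any $S_v$.

*A convex set disjoint from $S_0$ meets at most one $S_v$.* Otherwise it contains
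$$x=\alpha v+(1-\alpha)z,\qquad x'=\alpha'v'+(1-\alpha')z',$$
with $v\ne v'$, $z,z'\in S_0$ and $\alpha,\alpha'\in(0,1]$. It then contains $(\alpha'x+\alpha x')/(\alpha+\alpha')$. This point is a convex combination of $(v+v')/2$, $z$ and $z'$, and so lies in $S_0$, a contradiction.

Fix an answer to every query for $S_0$, and use the same answer for $S_v$ whenever it is correct. Given a query whose infimum for $S_0$ is $\mu\in[-\infty,\infty]$, consider the set $\{x\in C:\varphi(x)<\mu\}$ if the infimum is attained, and the set $\{x\in C:\varphi(x)\le\mu\}$ otherwise. This set is convex and disjoint from $S_0$, and the answer remains correct for every $S_v$ which misses it.

Now fix the random bits and run the algorithm on $S_0$ for at most $J$ queries. The run is the same on $S_v$ for all but at most $J$ points $v$. Its output is $\delta$-optimal for at most one $S_v$, because it would have to lie in $S_v\setminus S_0$. The success probability for a uniformly random $v$ is therefore at most $(J+1)/|V|$. □

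The polytopes $S_v$ have many inequalities, but for fixed $k$ each has length $O(\log(\kappa/\delta))$. If the prescribed numbers also have this length, then "poly" is polylogarithmic in $\kappa/\delta$ on these instances.

The second bound allows the algorithm to read the constraints. Fix nonnegative integers $c$ and $b_1\le\dots\le b_k\le b$, with $b_i=0$ for $i\le j$. For $\nu=1,2,\dots$ let $\mathcal C_\nu$ be the class with
$$\kappa=3\cdot4^{c\nu},\qquad D_i=4^{-b_i\nu},\qquad \delta=\tfrac12\,4^{-b\nu}.$$
Put $e_i=b+c$ for $i\le j$ and $e_i=b-b_i$ for $i>j$, and assume that $e=\sum e_i>0$. Then $\omega_i/\delta\ge4^{e_i\nu}$ and $\overline W=\Theta(2^{e\nu})$.

The reduction below follows Pardalos and Vavasis (1991) in storing many binary choices in one concave square. The telescoping identity is a variant of the tent map expansion of $t^2$ used by Yarotsky (2017).

THEOREM 2. *Let $0<\xi<1$. Suppose that a deterministic algorithm finds a $\delta$-optimal point for every instance of every $\mathcal C_\nu$, in time $\overline W^{1-\xi}$ times a polynomial in the input length. Then satisfiability of Boolean formulas with $m$ variables and $s$ leaves can be decided in time $2^{(1-\xi)m}s^{O(1)}$. In particular, the Strong Exponential Time Hypothesis (Impagliazzo and Paturi, 2001) fails.*

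*Proof.* Assume that $2\le m\le s$, that the gates are binary AND and OR gates, and that negations occur only at the leaves. Divide the variables into $k$ blocks of sizes $T_i\le e_i\lceil m/e\rceil$. Let $\nu=\lceil m/e\rceil+\nu_0$, where $\nu_0$ is the least integer with $4^{\nu_0}>36km^2s^2$. Then $\overline W\le2^ms^{O(1)}$.

Put $\theta=(1-1/m)/2$. For block $i$, of size $T=T_i$, introduce variables subject to $t_T=0$ and
$$p_l,\bar p_l\ge0,\qquad p_l+\bar p_l=1+\theta t_l,\qquad t_{l-1}=p_l-\bar p_l\qquad(1\le l\le T).$$
Downward induction gives $|t_l|\le2$ and $1/m\le p_l+\bar p_l\le2$. Define
$$u_i=t_0/3,\qquad a_i=\frac19\sum_{l=1}^T\theta^{2l-2}(1+2\theta t_l).$$
Since $4p_l\bar p_l=(1+\theta t_l)^2-t_{l-1}^2$, telescoping shows that on the feasible set
$$q_i=\frac49\sum_{l=1}^T\theta^{2l-2}p_l\bar p_l\in[0,1]. \tag{3}$$

Give a leaf the value $p_l$ or $\bar p_l$ of its variable, according as it is unnegated or negated. Give each gate a variable $z\in[0,2]$. If its inputs have values $z'$ and $z''$, require $z\le z'+z''$ at an OR gate, and $z\le z'$, $z\le z''$ at an AND gate. Require the value at the root to be at least $1/m$. These constraints define $S$, and (2) defines the objective. The input length is $s^{O(1)}$.

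Suppose that the formula is satisfiable. Working downward in each block, put the whole amount $1+\theta t_l$ on the true literal. Give true gates the value $1/m$ and false gates the value $0$. This point is feasible and all $q_i$ vanish at it. By Lemma 2 the instance lies in $\mathcal C_\nu$ and $\lambda^*=1$.

Suppose that it is unsatisfiable. Given any feasible point, call a variable true when $p_l\ge\bar p_l$, and let $\mu$ be the largest of the numbers $\min\{p_l,\bar p_l\}$ over all blocks. By induction, the value of a false subformula is at most $\mu$ times its number of leaves. Hence $\mu\ge1/(ms)$. For the block $i$ in which $\mu$ is attained, (3) and $(1-1/m)^{2m}\ge1/16$ give $q_i\ge4^{-T_i}/(9m^2s^2)$. This block is nonempty, so $e_i\ge1$ and
$$H\ge\frac{\omega_iq_i}{k}\ge\frac{4^{\nu_0}\delta}{9km^2s^2}>4\delta .$$
By Lemma 2, no feasible point has $r\ge1-\delta$.

It therefore suffices to run the algorithm for its allotted time and to accept if it returns a feasible point with $r\ge1-\delta$. □

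## 4. Upper Bounds and Running Time

Let $K=\{t(x,1):x\in S,\ t\ge0\}$, and write $y_0$ for the last coordinate of $y$. On $K$ we have $y_0^2\le G\le\kappa y_0^2$. A nonzero point of $K$ determines a point of $S$ with ratio $F[y]/G[y]$.

A *chart* for a quadratic form $\Psi$, with *distortion* $\rho\ge1$, is a polyhedral cone $C\subseteq K$ together with a linear function $\ell$, positive on $C\setminus\{0\}$, such that
$$\ell^2\le\Psi\le\rho\,\ell^2\quad\text{on }C.$$
Its *section* is the polytope $T=\{y\in C:\ell(y)=1\}$. Passing to $T$ is a transformation of the type introduced by Charnes and Cooper (1962), chosen here to make $\Psi$ nearly constant. An *atlas* is a finite family of charts whose cones cover $K$; charts with empty section are discarded. An atlas certifies that $\Psi>0$ on $K\setminus\{0\}$.

In the next three lemmas the form $\Phi$, the function $\ell$ and each inequality of $C$ are rational and of length poly. The first lemma constructs a barycentric spanner (Awerbuch and Kleinberg, 2008).

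LEMMA 3. *With poly linear programs one can find linearly independent vertices $v_1,\dots,v_d$ of $T$ such that every point of $T$ is a combination of them with coefficients in $[-2,2]$. Let $X=\{(v_i+v_l)/2:1\le i,l\le d\}$. Then every form $\Phi$ satisfies*
$$\max_{i,l}|\Phi(v_i,v_l)|\le3\max_X|\Phi|,\qquad \max_T|\Phi|\le12N^2\max_X|\Phi|. \tag{4}$$

*Proof.* Build a basis of the span of $T$ one vertex at a time, by maximizing and minimizing linear functions which span the annihilator of the vertices already chosen. Then maximize and minimize over $T$ each coordinate in this basis. If the $i$th coordinate of a vertex exceeds $2$ in modulus, replace $v_i$ by that vertex. This more than doubles the volume spanned by the basis. The volume lies between $2^{-\rm poly}$ and $2^{\rm poly}$, so the process ends after poly exchanges.

The first inequality follows from $\Phi(v_i,v_l)=2\Phi[(v_i+v_l)/2]-(\Phi[v_i]+\Phi[v_l])/2$. The second follows by expanding a point of $T$ in the basis. □

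A form can be small on $T$ although the positive and negative parts found by elimination are both large. The next lemma removes this cancellation. All forms are considered on the span of $C$.

LEMMA 4. *Let $\Phi$ have at most $p+1$ negative eigenvalues, where $p\le k$, and let $b=\max\{1,\max_{i,l}|\Phi(v_i,v_l)|\}$. In polynomial time one can write*
$$\Phi=b\,(Z-|w|^2),$$
*where $Z$ is positive semidefinite, $w$ is a linear map into $\mathbf R^{p+1}$, and $\|w\|_\infty\le4N^2\ell$ on $C$.*

*Proof.* Diagonalization gives a linear map $U$ onto $\mathbf R^q$, with $q\le p+1$, such that $\Phi\ge0$ on $\ker U$. If $q=0$, take $w=0$. Otherwise choose, by enumeration, a set $I$ of $q$ indices which maximizes $|\det(Uv_i)_{i\in I}|$. Define $\pi_i$, $\Pi$ and $\chi_i$ by
$$Uy=\sum_{i\in I}\pi_i(y)Uv_i,\qquad \Pi y=\sum_{i\in I}\pi_i(y)v_i,\qquad \chi_i(y)=\Phi(v_i,2y-\Pi y)/b .$$
Cramer's rule gives $|\pi_i(v_l)|\le1$. Hence $|\pi_i|\le2N$ and $|\chi_i|\le4N+2N^2$ on $T$. Moreover,
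$$\Phi[y]=\Phi[y-\Pi y]+b\sum_{i\in I}\pi_i(y)\chi_i(y),$$
and the first term is nonnegative because $y-\Pi y\in\ker U$. Take $w_i=(\pi_i-\chi_i)/2$, padded with zeros, and
$$Z[y]=\Phi[y-\Pi y]/b+\sum_{i\in I}(\pi_i(y)+\chi_i(y))^2/4. \qquad\square$$

The main step adds a form of low index to a form for which an atlas is known. Its cost depends on the index of the added form, and not on the index of the sum. The proof combines a grid, as in Vavasis (1992), with geometric slicing, which Hildebrand, Weismantel and Zemmer (2016) applied to forms with one negative eigenvalue in fixed dimension.

LEMMA 5. *Let $(C,\ell)$ be a chart for $\Psi$ with distortion $\rho$. Let $\Phi$ have at most $p+1$ negative eigenvalues, where $p\le k$, and suppose that $|\Phi|\le\beta\Psi$ on $C$, where $\beta\ge1$. There is a procedure, which is not given $\beta$, that either finds a point of $C$ with $\Phi<0$ or covers $C$ by charts for $\Psi+\Phi$ with distortion $24N\rho$. The numbers of charts and of convex subproblems are at most $(\rho\beta)^{p/2}\cdot{\rm poly}$, and the new data have length poly.*

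*Proof.* Take $p\ge0$ as small as possible, so that $p+1\le N$. Apply Lemmas 3 and 4. By (4), $b\le3\rho\beta$. Put $m=\lceil(32N^5b)^{1/2}\rceil$.

*Reduction to one negative square.* Divide the facets of $[-1,1]^{p+1}$ into $2(p+1)m^p$ cubes of side $2/m$. For such a cube, with centre $u$, let $C'$ consist of the $y\in C$ for which $w(y)$ lies in the cone over the cube. These polyhedral cones cover $C$.

On $C'$ we have $w=\|w\|_\infty u'$ with $u'$ in the cube. Put $a=u^tw/|u|^2$. Then $a\ge0$ on $C'$, because $u_iu_i'\ge0$ for every $i$. Also $|w|^2-|u|^2a^2$ is the squared distance from $w$ to the line $\mathbf Ru$, so it is at most $16N^5\ell^2/m^2\le\ell^2/(2b)$. With $c=b|u|^2$ and $\Phi'=bZ-ca^2$, it follows that
$$\Phi\le\Phi'\le\Phi+\ell^2/2,\qquad ca^2\le b|w|^2\le m^2\ell^2/2\qquad\text{on }C'. \tag{5}$$

*Removal of the negative square.* Solve the convex quadratic program
$$z=\min\{Z[y]:y\in C',\ a(y)=1\}.$$
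Suppose first that it is feasible, with minimizer $v$. If $z<|u|^2$, then $\Phi[v]\le\Phi'[v]<0$, and the procedure stops.

Otherwise put $e=Z(v,\cdot)/z-a$. For $y\in C'$ and $t>0$ we have $Z[v+ty]\ge z(1+ta(y))^2$. Comparing first order terms in $t$ gives $e(y)\ge0$. The Cauchy–Schwarz inequality gives $Z\ge z(a+e)^2\ge|u|^2(a+e)^2$ everywhere. Consequently
$$\Phi'=A+2c\,ae,\qquad\text{where } A=bZ-c(a+e)^2+ce^2\ge ce^2 \text{ everywhere}. \tag{6}$$
If the program is infeasible, then $a=0$ on $C'$, and we take $A=bZ$ and $e=0$. In both cases $A$ is positive semidefinite, and $\Phi'=A+2c\,ae\ge0$ on $C'$.

*Slicing.* Let $J=\lceil2\log_2m\rceil$. Cover $C'$ by the following cones, each with a positive semidefinite form $B$:
$$\begin{array}{ll} e\ge a: & B=A+\ell^2/2,\\ 2^{-t}a\le e\le2^{1-t}a\quad(1\le t\le J): & B=A+\ell^2/2+2^{1-t}ca^2,\\ e\le2^{-J}a: & B=A+\ell^2/2.\end{array}$$
On the first cone, $2c\,ae\le2A$ by (6). On a middle cone, $2c\,ae$ lies between $2^{1-t}ca^2$ and twice that amount. On the last cone, $2c\,ae\le\ell^2$ by (5). Thus $B\le\Phi'+\ell^2/2\le3B$ on each cone. Together with (5), this gives
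$$B\le\Psi+\Phi\le\rho\ell^2+\Phi'\le6\rho B .$$

*Return to linear functions.* Write $B=\sum_i\alpha_i\ell_i^2$ with at most $N$ terms, scaled by powers of two so that $1\le\alpha_i<4$. Divide each cone into at most $2N$ cones according to which of the functions $\pm\ell_i$ is largest, and call that function $\ell'$. Then $\ell'^2\le B\le4N\ell'^2$, and $\ell'>0$ away from the origin because $B\ge\ell^2/2$. These are charts with distortion $24N\rho$.

There are at most $2(p+1)m^p(J+2)\cdot2N$ charts, and one quadratic program is solved for each cube. The number $b$ has length poly, so $J\le{\rm poly}$. The function $Z(v,\cdot)$ is the same for all minimizers $v$, so it too has length poly, as do the remaining data. □

Let $R\ge1$ satisfy $|y|^2\le Ry_0^2$ on $K$, and let $\tau>0$. A *trial* is specified by a sequence of at most $k+1$ forms
$$\Phi_i=\alpha_iG-\sigma_i(F-\tau I),\qquad \sigma_i\ge0,\qquad \sigma=\sum\sigma_i>0.$$
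It starts with the single chart $(K,y_0)$ for $y_0^2$ and adds the forms in order, applying Lemma 5 to every chart. It is abandoned if a negative value is found. Otherwise it ends with an atlas for $\Psi=y_0^2+\sum\Phi_i$, with distortion $\rho_k=(24N)^{k+1}$. Since $y_0^2\le G$, we then have
$$0<\Psi\le\sigma(\bar\gamma G-F)\ \text{ on }K\setminus\{0\},\qquad\text{where }\ \bar\gamma=\frac{1+\sum\alpha_i}{\sigma}+\tau R. \tag{7}$$
Hence $\bar\gamma$ is an upper bound for $\lambda^*$. The trial returns $\bar\gamma$ and the point of largest ratio in the sets $X$ of its final charts.

Put $\Gamma=26(4k+7)N^2\rho_k$, and let $\|G\|$ be the sum of the moduli of the entries of $G$. The complete method is as follows.

**Descend$(S,f,g,\delta)$:**

1. Find a vertex $x$ of $S$ and set $\lambda:=r(x)$. From $L$, compute $R$ and a number $\gamma\ge\max_S|f|$, both of length poly. Let $h$ be the least of $\delta,2\delta,4\delta,\dots$ with $h\ge\gamma-\lambda$.
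2. If $\gamma-\lambda\le\delta$, stop. Otherwise set $\eta:=h/\Gamma$ and $\tau:=\eta/R$.
3. Take as *candidates* the multiples of $\eta$ in $[\lambda,\gamma+\eta]$ and, for each $\zeta\in E$, one rational of length poly in $[\zeta,\ \zeta+\tau/(1+\|G\|)]$.
4. List the form $G$ and the forms $2^t(cG-F+\tau I)$, where $c$ is a candidate and $t$ is an integer with $|t|\le t_{\max}$. Delete those with more than $k+1$ negative eigenvalues.
5. Run all trials made of listed forms in rotation, one convex subproblem at a time. Whenever one finishes, use its output to improve $x$, $\lambda=r(x)$ and $\gamma$. As soon as $\gamma-\lambda\le h/2$, set $h:=h/2$ and go to step 2.

Here $t_{\max}\le{\rm poly}$ is chosen so that $2^{t_{\max}-1}$ exceeds $\eta$, $1/\eta$ and all distances from $\lambda^*$ to points of $E$. Lemma 1 and step 1 supply such a number.

THEOREM 3. *Fix $k$, and let $1\le g\le\kappa$ on $S$. Then $\lambda\le\lambda^*\le\gamma$ throughout the algorithm. If $\iota(\lambda^*)\le k$, the algorithm stops with $\gamma-\lambda\le\delta$ after at most $W\cdot{\rm poly}$ convex subproblems. Its running time in the Turing model is at most $W$ times a polynomial in the input length. It needs no knowledge of $\kappa$, $\Delta$, $j$ or the $d_i$.*

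*Proof.* The bounds are valid by (7). There are poly values of $h$, and poly trials for each. A trial has at most $k+1$ levels, so its data have length poly, and polynomial time passes between its subproblems. It is therefore enough to exhibit, for each $h>\delta$, one trial which reduces the gap to $h/2$ with $W\cdot{\rm poly}$ subproblems.

*Choice of the trial.* For $j\le i\le k$ let $\gamma_i$ be the least element of $[\lambda^*,\infty]$ with index at most $i$. It exists by semicontinuity and the definition of $j$. These numbers are nonincreasing, and $\gamma_k=\lambda^*$. If $\lambda^*<\gamma_i<\infty$, then the index is not constant near $\gamma_i$, so $\gamma_i\in E$.

Let $q$ be the least $i\ge j$ with $\gamma_i\le\lambda^*+\eta$. If $\gamma_q=\lambda^*$, replace it by the least point of $E\cup\eta\mathbf Z$ which is at least $\lambda^*$. By Lemma 1 we still have $\iota(\gamma_q)\le q$ and $\gamma_q\le\lambda^*+\eta$. Put
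$$s_i=\gamma_i-\lambda^*\quad(j\le i<q),\qquad s_q=\eta,$$
so that $\infty\ge s_j\ge\dots\ge s_q$.

If $\gamma_i=\infty$, take $\Phi_i=G$. Otherwise let $c_i$ be the candidate which represents $\gamma_i$, let $\sigma_i$ be the power of two in $(1/(2s_i),1/s_i]$, and take
$$\Phi_i=\sigma_i(c_iG-F+\tau I).$$
The matrix $(c_i-\gamma_i)G+\tau I$ is positive semidefinite. So in both cases $\Phi_i$ has at most $i+1$ negative eigenvalues, and $\Phi_j,\dots,\Phi_q$ is one of the trials.

*Its cost.* Put $H=\lambda^*G-F$, so that $0\le H\le\Delta G$ on $K$. For finite $\gamma_i$ we have $0\le c_i-\lambda^*\le2s_i$, and $c_i-\lambda^*\ge s_i$ if $i<q$. Also $\tau|y|^2\le\eta G$ on $K$. With $1/\infty=0$, it follows that on $K$
$$0\le\Phi_i\le3(G+H/s_i)\quad(i\le q),\qquad \Phi_i\ge\tfrac12(G+H/s_i)\quad(i<q). \tag{8}$$
In particular, the trial is not abandoned.

Let $\Lambda_i=1+\Delta/s_i$. For $i>j$ the quotient $(1+t/s_i)/(1+t/s_{i-1})$ is nondecreasing in $t\in[0,\Delta]$, and the form to which $\Phi_i$ is added is at least $\Phi_{i-1}$. By (8), Lemma 5 therefore applies with
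$$\beta_j=3\kappa\Lambda_j,\qquad \beta_i=6\Lambda_i/\Lambda_{i-1}\quad(j<i\le q).$$
The number of subproblems is at most ${\rm poly}\cdot\prod_{i=j}^q\beta_i^{i/2}$. Up to a constant depending on $k$,
$$\prod_{i=j}^q\beta_i^{\,i}\quad\text{equals}\quad(\kappa\Lambda_q)^j\prod_{i=j}^{q-1}\frac{\Lambda_q}{\Lambda_i}.$$
Now $\Lambda_q\le2\max\{1,\Delta/\eta\}$, and $d_i=\Delta$ for $i\le j$. For $j\le i<q$ we have $d_{i+1}=\min\{\Delta,s_i\}$, and so
$$\Lambda_q/\Lambda_i\le\min\{\Lambda_q,\ s_i/\eta\}\le2\max\{1,d_{i+1}/\eta\}.$$
Since $\eta\ge\delta/\Gamma$, the number of subproblems is at most $W\cdot{\rm poly}$.

*Its accuracy.* Each of the numbers $\alpha_i-\sigma_i\lambda^*$ lies in $[0,2]$, and $\sigma\ge\sigma_q>1/(2\eta)$. Thus (7) gives
$$\bar\gamma-\lambda^*\le(2k+3)\,2\eta+\eta=(4k+7)\eta .$$
The same facts give $\Psi\ge\sigma H$ on $K$.

Take a final chart whose section contains a point $y^*$ of optimal ratio. By (7), $1\le\Psi[y^*]\le\sigma(\bar\gamma-\lambda^*)G[y^*]$. By (4), some point $y$ in the set $X$ of this chart has $G[y]\ge G[y^*]/(12N^2)$. Therefore
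$$\lambda^*-\frac{F[y]}{G[y]}=\frac{H[y]}{G[y]}\le\frac{\rho_k}{\sigma G[y]}\le12N^2\rho_k(\bar\gamma-\lambda^*).$$
The two bounds returned differ by at most $13N^2\rho_k(4k+7)\eta=h/2$. □

In the variables $x$, each convex subproblem of the algorithm minimizes a linear fractional function, or $Z/a^2$ with $a>0$, over the intersection of $S$ with a known convex set. Both objectives are quasiconvex, and an optimal vertex can be selected by $N$ further linear programs. The algorithm thus belongs to the model of Theorem 1, and for fixed $k$ it matches that lower bound up to the factor poly.

## 5. Special Cases

Lemma 1 turns (1) into a bound which involves only the Hessians.

COROLLARY 1. *Fix $k$. Suppose that $1\le g\le\kappa$ on $S$, that $Q-\lambda^*P$ has at most $k$ positive eigenvalues, and that $P$ has at most $p$ negative eigenvalues. If $0<\varepsilon\le1$ and $\delta\ge\varepsilon\Delta$, the algorithm solves at most*
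$$\kappa^{\min\{p,k\}/2}\,\varepsilon^{-k/2}\cdot{\rm poly}$$
*convex subproblems.*

*Proof.* In (1), $j\le\min\{p,k\}$ and $d_i\le\Delta$. □

Pardalos and Phillips (1991) single out three types of ratio beyond the concave-convex one. For $f\ge0$ on $S$, and for fixed ranks $a$ and $b$ of the indicated Hessians, the corollary gives the following bounds, apart from the factor poly.

| Numerator | Denominator | Convex subproblems |
|---|---|---|
| convex, rank $a$ | convex, any rank | $\varepsilon^{-a/2}$ |
| concave, any rank | concave, rank $b$ | $(\kappa/\varepsilon)^{b/2}$ |
| convex, rank $a$ | concave, rank $b$ | $\kappa^{b/2}\varepsilon^{-(a+b)/2}$ |

Each entry is optimal in the sense of Theorems 1 and 2. Indeed, when all $D_i=1$, the numerator in (2) is convex, nonnegative on $S$ and of rank at most $k-j$, while the denominator is concave and of rank at most $j$.

For a convex denominator no bound on $\kappa$ is needed, and the numerator may be indefinite.

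COROLLARY 2. *Fix $k$. Suppose that $g$ is convex and positive on $S$, and that $Q-\lambda^*P$ has at most $k$ positive eigenvalues. For rational $0<\varepsilon\le1$, an $\varepsilon\Delta$-optimal point can be found in time $\varepsilon^{-k/2}$ times a polynomial in the input length. If $f\ge0$ on $S$, its ratio is at least $(1-\varepsilon)\lambda^*$.*

*Proof.* Compute $\min_Sg$, and divide $f$ and $g$ by it. If $r$ takes one value $\lambda$ at all vertices and all midpoints of pairs of vertices, then $F-\lambda G$ vanishes on $K$ by polarization, and every point is optimal. Otherwise $2^{-\rm poly}\le\Delta\le2^{\rm poly}$.

Run the algorithm with $\delta=\varepsilon2^t$ for all integers $t$ with $|t|\le{\rm poly}$. Cut off each run at the time bound of Theorem 3 for $W=(2/\varepsilon)^{k/2}$, and return the best point found. The run with $\Delta/2<2^t\le\Delta$ finishes, which proves the first claim. If $f\ge0$, then $\Delta\le\lambda^*$, which proves the second. □

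Formula (1) can be much smaller than these corollaries suggest. If $G$ is positive definite and $\theta_1\ge\theta_2\ge\cdots$ are the eigenvalues of $G^{-1}F$, then $j=0$ and
$$d_i=\min\{\Delta,\max\{0,\theta_{i+1}-\lambda^*\}\}\qquad(i\le\min\{k,n\}).$$
Eigenvalues within $\delta$ of the optimal value then contribute nothing to $W$. For an indefinite denominator, a single upper bound $\gamma$ at which (GP) is a concave program gives $j=0$ and $d_i\le\gamma-\lambda^*$, and so removes $\kappa$ from $W$.

The lower bounds concern the worst instance with prescribed parameters, and individual instances may be easier. The degree of the polynomial factor in Theorem 3 grows rapidly with $k$, and no claim of practical efficiency is made for the algorithm as stated.

## References

Awerbuch, B. and R. Kleinberg (2008), Online Linear Optimization and Adaptive Routing, *Journal of Computer and System Sciences* **74**: 97–114.

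Basu, S., R. Pollack, and M.-F. Roy (2006), *Algorithms in Real Algebraic Geometry*, 2nd ed., Berlin: Springer.

Charnes, A. and W. W. Cooper (1962), Programming with Linear Fractional Functionals, *Naval Research Logistics Quarterly* **9**: 181–186.

Chen, H., C. Zheng, and Y. Xia (2025), Accelerated Dinkelbach Method, arXiv:2510.26257.

Del Pia, A. (2023), An Approximation Algorithm for Indefinite Mixed Integer Quadratic Programming, *Mathematical Programming* **201**: 263–293.

Del Pia, A. (2026), Rational Jacobi Rotations and the Complexity of Approximating Mixed Integer Quadratic Programming, arXiv:2607.29386.

Dinkelbach, W. (1967), On Nonlinear Fractional Programming, *Management Science* **13**(7): 492–498.

Gotoh, J. and H. Konno (2001), Maximization of the Ratio of Two Convex Quadratic Functions over a Polytope, *Computational Optimization and Applications* **20**: 43–60.

Hildebrand, R., R. Weismantel, and K. Zemmer (2016), An FPTAS for Minimizing Indefinite Quadratic Forms over Integers in Polyhedra, *Proceedings of the 27th ACM-SIAM Symposium on Discrete Algorithms*; arXiv:1507.00969.

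Impagliazzo, R. and R. Paturi (2001), On the Complexity of $k$-SAT, *Journal of Computer and System Sciences* **62**: 367–375.

Kaibel, V. and S. Weltge (2015), Lower Bounds on the Sizes of Integer Programs without Additional Variables, *Mathematical Programming* **154**: 407–425.

Kozlov, M. K., S. P. Tarasov, and L. G. Khachiyan (1979), Polynomial Solvability of Convex Quadratic Programming, *Soviet Mathematics Doklady* **20**: 1108–1111.

Krishtal, I. and B. Miller (2023), On Low-Rank Convex-Convex Quadratic Fractional Programming, arXiv:2301.11269.

Locatelli, M., V. Piccialli, and A. M. Sudoso (2026), Global Optimization of Mixed-Integer Bound-Constrained Quadratic Fractional Problems, arXiv:2610.04755.

Mittal, S. and A. S. Schulz (2013), An FPTAS for Optimizing a Class of Low-Rank Functions over a Polytope, *Mathematical Programming* **141**: 103–120.

Pardalos, P. M. and A. T. Phillips (1991), Global Optimization of Fractional Programs, *Journal of Global Optimization* **1**: 173–182.

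Pardalos, P. M. and S. A. Vavasis (1991), Quadratic Programming with One Negative Eigenvalue Is NP-Hard, *Journal of Global Optimization* **1**: 15–22.

Phillips, A. T. and J. B. Rosen (1990), Guaranteed ε-Approximate Solution for Indefinite Quadratic Global Minimization, *Naval Research Logistics* **37**: 499–514.

Schrijver, A. (1986), *Theory of Linear and Integer Programming*, Chichester: Wiley.

Vavasis, S. A. (1992), Approximation Algorithms for Indefinite Quadratic Programming, *Mathematical Programming* **57**: 279–311.

Wang, J., H. Chen, and Y. Xia (2027), Minimax-Optimal Root Finding for Monotone Concave Functions, arXiv:2612.46638.

Yarotsky, D. (2017), Error Bounds for Approximations with Deep ReLU Networks, *Neural Networks* **94**: 103–114.
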